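# On the infinite-horizon maximum principle for age-structured populations without a dominating discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers infinite-horizon optimal control of age-structured systems that are affine in the state. The discount need not dominate the growth of the population, so the explicit formula of Skritek and Veliov for the adjoint function may diverge or give the wrong answer. We assume that, along the optimal control, the system is positive with a bounded and uniformly irreducible maternity kernel, and that the objective integrand is nondecreasing in the state up to an integrable error. Then every weakly overtaking optimal control satisfies a maximum principle. The adjoint function is either Fisher's reproductive value (the abnormal case) or the explicit function plus a constant multiple of the reproductive value. The constant is constrained by the one-sided derivatives of a function of one real variable. Without the monotonicity the maximum principle can fail altogether: we construct a concave, exponentially discounted problem with bounded positive birth rates whose optimal control has no nonzero multiplier. We also prove that a linear non-selective harvesting problem has a solution at the critical discount rate.

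**Keywords:** age-structured systems, infinite horizon, maximum principle, transversality conditions, reproductive value

**MSC Classification:** 49K20, 92D25, 45D05

## 1 Introduction

On an infinite horizon, the adjoint system of an age-structured control problem typically has an infinite-dimensional family of solutions. Skritek and Veliov [16] single out the one satisfying the maximization conditions by an explicit formula, extending the approach of Aseev and Veliov for ODEs [3]. They need the discount to dominate the growth of the linearized system. For a population this means, roughly, that the discount rate exceeds the Malthusian rate. Other infinite-horizon results concern linear-convex problems [7] or include transversality among their hypotheses [18].

Two questions arise when this domination fails. Does *any* solution of the adjoint system satisfy the maximization conditions? If so, how many numbers are needed to identify it? For ODEs the first question has a positive answer without growth assumptions, by Halkin's theorem [9], and there are general transversality conditions addressing the second [4, 13]. These results rely on the finite dimension of the state. To our knowledge neither question has been studied for age-structured systems.

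We show that the first answer is in general negative, even for a positive system with bounded rates and a concave discounted objective (Theorem 2). It becomes positive for irreducible populations if the objective integrand is monotone in the state, and then *one* number suffices (Theorem 1). No concavity, discounting or finiteness of the objective value is needed. The number is the coefficient of the reproductive value in the adjoint function.

Several known ideas enter the proofs.

- Weak ergodicity of populations is classical; see Inaba [11].
- Using monotonicity to replace a terminal equality by an inequality goes back to Malinvaud [15], and monotone ODE problems are treated in [2].
- Kamihigashi [12] derives transversality conditions from one-sided derivatives of the remaining payoff.
- Wrzaczek et al. [17] interpret the adjoint function as a generalized reproductive value.
- Multipliers are known to be lost under infinite-dimensional terminal constraints [14]. In Theorem 2 there are no such constraints, and the dynamics produces the same effect.

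Section 2 states the problem, Section 3 introduces the objects that make up the adjoint function, and Section 4 contains the main results. They are proved in Sections 5 and 6. Section 7 gives applications, including the critical case of the harvesting model of [16]. Three lemmas are proved in the Appendix.

## 2 Formulation of the problem

Let $D=[0,\infty)\times[0,\omega]$, and let $\mathcal D=\partial_t+\partial_a$ be the derivative along the characteristics. As in [16], the problem is

$$\max_{u,v}\int_0^\infty\!\!\int_0^\omega g(t,a,y(t,a),z(t),u(t,a),v(t))\,da\,dt, \tag{1}$$

subject to

$$\mathcal Dy=F(t,a,u,v)\,y+f(t,a,u,v), \tag{2}$$

$$y(t,0)=\Phi(t,v)\,z(t)+\varphi(t,v),\qquad y(0,a)=y_0(a), \tag{3}$$

$$z(t)=\int_0^\omega[H(t,a,u,v)\,y+h(t,a,u,v)]\,da. \tag{4}$$

Here $y\in\mathbf R^n$, $z\in\mathbf R^m$, and $y_0$ is bounded. Admissible controls are measurable, locally bounded, and take values in subsets $U$ and $V$ of Euclidean spaces. Solutions are locally bounded, with $y$ absolutely continuous along almost every characteristic.

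**Assumption (A1).** The set $V$ is convex. The functions $F,f,\Phi,\varphi,H,h,g$, their derivatives in $v$, and $g_y,g_z$ are measurable in $(t,a)$. On bounded sets they are bounded and uniformly Lipschitz in $(y,z,u,v)$.

Every admissible pair then has a unique trajectory [5]. Let $J_T(u,v)$ be the integral (1) over $t\le T$. A pair $(\hat u,\hat v)$ is *weakly overtaking optimal* (WOO) [6] if

$$\liminf_{T\to\infty}\,[J_T(u,v)-J_T(\hat u,\hat v)]\le0\quad\text{for all admissible }(u,v).$$

We fix such a pair, with trajectory $(\hat y,\hat z)$. Omitted arguments take their optimal values; for instance, $F(t,a)=F(t,a,\hat u(t,a),\hat v(t))$. Inequalities between vectors or matrices are componentwise, and $|\cdot|$ is the $\ell^1$-norm. We write $y(t)$ for $y(t,\cdot)$, $\|\cdot\|_1$ for the norm of $L_1(0,\omega)$, and $\langle\xi,y\rangle=\int_0^\omega\xi(a)y(a)\,da$.

As long as the control is $(\hat u,\hat v)$, a disturbance of the state obeys the *homogeneous system*

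$$\mathcal Dy=F(t,a)y,\qquad y(t,0)=\Phi(t)z(t),\qquad z(t)=\int_0^\omega H(t,a)y\,da. \tag{5}$$

Let $(y^*,z^*)$ be its solution with $y^*(0,a)=\mathbf 1:=(1,\dots,1)^\top$. Let $X$ solve $\mathcal DX=FX$ with $X=I$ on the lines $t=0$ and $a=0$. The *net maternity kernel* is $k(t,a)=\Phi(t)H(t,a)X(t,a)$.

**Assumption (A2).** The off-diagonal entries of $F(t,a)$ and all entries of $\Phi(t)$ and $H(t,a)$ are nonnegative. The kernel $k$ is bounded on $D$. There are $0<a_1<a_2\le\omega$ and an irreducible matrix $A\ge0$ (a positive number if $n=1$) such that $k(t,a)\ge A$ for $a\in[a_1,a_2]$ and $t\ge0$.

For a single population, this holds when mortality and fertility are bounded and fertility is bounded away from zero on some age interval.

**Assumption (A3).** There is a measurable $\rho\ge0$ such that all components of $g_y(t,a,y,z)$ and $g_z(t,a,y,z)$ are at least $-\rho(t)$ for all $(t,a,y,z)$, and

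$$\bar\rho(t):=\rho(t)\int_0^\omega\big(|y^*(t,a)|+|z^*(t)|\big)\,da$$

is integrable on $[0,\infty)$.

If $g$ is nondecreasing in the state, (A3) holds with $\rho=0$, however fast $g$ or the population grows.

## 3 Preliminaries

**3.1. The adjoint system.** A *multiplier* is a triple $\Xi=(\lambda,\xi,\zeta)$, with $\lambda\ge0$ and locally bounded row vectors $\xi(t,a)$, $\zeta(t)$, that satisfies

$$-\mathcal D\xi=\xi F+\zeta H+\lambda g_y,\qquad \xi(t,\omega)=0,\qquad \zeta(t)=\xi(t,0)\Phi(t)+\lambda\int_0^\omega g_z\,da. \tag{6}$$

Integration along the characteristics reduces (6) to a Volterra equation for $\zeta$. Hence, for given $\lambda$ and bounded terminal data $\xi(T)$, there is a unique solution on $[0,T]$. The functions $\xi$, $\xi(\cdot,0)$ and $\zeta$ depend continuously in $L_\infty$ on these data. For a solution $(y,z)$ of (5) on $[\tau,T]$, integration by parts gives

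$$\langle\xi(\tau),y(\tau)\rangle=\langle\xi(T),y(T)\rangle+\lambda\int_\tau^T\!\!\int_0^\omega(g_yy+g_zz)\,da\,dt. \tag{7}$$

**3.2. The reproductive value.** The following is a form of the weak ergodic theorem.

**Lemma 1.** *Let (A1) and (A2) hold. There is a unique multiplier $\Xi^*=(0,\xi^*,\zeta^*)$ with $\xi^*\ge0$ and $\langle\xi^*(t),y^*(t)\rangle\equiv1$. Moreover, there are $\kappa>0$ and constants $C_\tau$ with the following property. Let $(y,z)$ solve (5) on $[\tau,\infty)$, let $T\ge\tau+\omega$, and put*

$$s=\langle\xi^*(\tau),y(\tau)\rangle,\qquad \eta=C_\tau e^{-\kappa T}\|y(\tau)\|_1 .$$

*Then*

$$(s-\eta)(y^*,z^*)\le(y,z)\le(s+\eta)(y^*,z^*)\qquad\text{for }t\ge T. \tag{8}$$

For time-independent vital rates with Malthusian rate $\nu$, the function $\xi^*$ is proportional to $e^{-\nu t}$ times Fisher's reproductive value at age $a$.

**3.3. The explicit adjoint function.** Put

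$$\gamma(t)=\int_0^\omega(g_yy^*+g_zz^*)\,da,\qquad \Gamma_T=\int_0^T\gamma\,dt,\qquad \Gamma=\int_0^\infty\gamma\,dt .$$

Since $\gamma\ge-\bar\rho$, we have $\Gamma\in(-\infty,+\infty]$. Let $\Xi^T=(1,\xi^T,\zeta^T)$ solve (6) on $[0,T]$ with $\xi^T(T)=0$.

**Lemma 2.** *Let (A1)–(A3) hold and $\Gamma<\infty$. As $T\to\infty$, the functions $\xi^T$, $\xi^T(\cdot,0)$, $\zeta^T$ converge in $L_\infty$ on bounded sets, and the limit is a multiplier $\hat\Xi=(1,\hat\xi,\hat\zeta)$. For every solution $(y,z)$ of (5) on $[\tau,\infty)$,*

$$\langle\hat\xi(\tau),y(\tau)\rangle=\int_\tau^\infty\!\!\int_0^\omega(g_yy+g_zz)\,da\,dt, \tag{9}$$

*and the integral converges absolutely.*

Written out by means of the Volterra resolvent, (9) gives the explicit formulas (26)–(28) of [16].

**3.4. A function of one variable.** For $s\in\mathbf R$ define

$$G(t,s)=\int_0^\omega[g(t,a,\hat y+sy^*,\hat z+sz^*)-g(t,a)]\,da,\qquad \Psi_T(s)=\int_T^\infty G(t,s)\,dt,$$

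and let $\Psi=\Psi_0$. Thus $\Psi(s)$ is the change of the objective when $s\mathbf 1$ is added to the initial population and the control is kept. By (A3), $G(t,s)/s\ge-\bar\rho(t)$, so these integrals are well defined, though possibly infinite. Put

$$\Psi_+=\limsup_{s\downarrow0}\frac{\Psi(s)}s,\qquad \Psi_-=\liminf_{s\uparrow0}\frac{\Psi(s)}s .$$

By (A1), $G(t,s)/s\to\gamma(t)$ as $s\to0$, uniformly on bounded intervals. Fatou's lemma therefore gives $\Psi_\pm\ge\Gamma$. We also have

$$\limsup_{s\downarrow0}\frac{\Psi_T(s)}s=\Psi_+-\Gamma_T,\qquad \liminf_{s\uparrow0}\frac{\Psi_T(s)}s=\Psi_--\Gamma_T. \tag{10}$$

## 4 Main results

For a multiplier $\Xi$ define, with the states at their optimal values,

$$\mathcal H(t,a,u,v)=\lambda g+\xi\,(F\hat y+f)+\zeta\,(H\hat y+h),$$

$$\mathcal S(t)=\int_0^\omega\mathcal H_v(t,a)\,da+\xi(t,0)\big(\Phi_v(t)\hat z(t)+\varphi_v(t)\big).$$

The *maximization conditions* are those of [16]: almost everywhere,

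$$\mathcal H(t,a,\hat u(t,a))=\max_{u\in U}\mathcal H(t,a,u),\qquad \mathcal S(t)\,(v-\hat v(t))\le0\quad\forall v\in V. \tag{11}$$

**Theorem 1.** *Let (A1) hold, let $(\hat u,\hat v)$ be WOO, and let (A2) and (A3) hold for this pair. Then either $\Xi^*$ satisfies (11), or $\Gamma<\infty$ and*

$$\hat\Xi+c\,\Xi^*=(1,\ \hat\xi+c\,\xi^*,\ \hat\zeta+c\,\zeta^*) \tag{12}$$

*satisfies (11) for some constant $c\ge0$. More precisely:*

*(a) If $\Psi_+=\infty$, in particular if $\Gamma=\infty$, then $\Xi^*$ satisfies (11).*

*(b) If $\Psi_-<\infty$, then (12) satisfies (11) for some $c\ge0$ such that $\Gamma+c$ lies in the closed interval with endpoints $\Psi_+$ and $\Psi_-$. In particular, if $\Psi$ is differentiable at zero, one can take $c=\Psi'(0)-\Gamma$.*

*(c) If $\Psi_+<\infty=\Psi_-$, then (11) is satisfied by $\Xi^*$, or by (12) for some $c\ge\Psi_+-\Gamma$.*

By (9), the multiplier (12) satisfies $\lim_{t\to\infty}\langle\xi(t),y^*(t)\rangle=c$. The value of this limit is the only transversality datum left to determine. In the abnormal case, the control makes the total reproductive value grow as fast as possible in the sense of (11). Section 7.1 shows that both $c>0$ and the abnormal case occur.

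If the bound in (A3) is two-sided, dominated convergence gives $\Psi'(0)=\Gamma$ and $c=0$. This is the conclusion of [16, Theorem 1], which needs no positivity of the system. Under (A2), either half of the bound already yields a maximum principle. Indeed, the substitution $(y,z)\to(-y,-z)$ does not change $F$, $\Phi$ or $H$. So the theorem also applies when $g_y,g_z\le\rho$, as in pest control, with $-\Xi^*$ in place of $\Xi^*$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $g$ is concave in $(y,z)$ and that $\Psi(s_0)>-\infty$ for some $s_0<0$. Then $\Gamma<\infty$ and $\hat\Xi$ satisfies (11).*

*Proof.* By concavity, $-\bar\rho(t)\le G(t,s)/s\le G(t,s_0)/s_0$ for $s>s_0$, $s\ne0$. Both bounds are integrable, so $\Psi'(0)=\Gamma<\infty$. Apply (b). □

The next result shows that (A3) cannot be dropped, and that Halkin's theorem does not extend to age-structured systems.

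**Theorem 2.** *For every $r>0$ there is a problem (1)–(4) satisfying (A1) and (A2), with $n=m=2$, $V=[-1,1]$ and no distributed control, that has the following properties.*

*(i) $F=0$, $H=I$, and the entries of $\Phi(t)$ lie between two positive constants.*

*(ii) $g=e^{-rt}g_0(t,z,v)$, where $g_0$ is smooth and concave in $(z,v)$ and has bounded first derivatives in $(z,v)$.*

*(iii) The control $\hat v=0$ has objective value $0$, and $\lim_{T\to\infty}J_T(v)<0$ for every other admissible control.*

*(iv) The only multiplier that satisfies (11) for $\hat v$ is $(0,0,0)$.*

## 5 Proof of the maximum principle

A variation of the control cannot in general be undone exactly. By Lemma 1, however, its long-run effect lies between two nearly equal multiples of $(y^*,z^*)$. By (A3), its effect on the remaining payoff can then be bounded below through $\Psi$. This reduces the theorem to a separation argument in the plane.

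**Part 1. Variations.** Let $U_0$ be a countable dense subset of $U$, and write

$$\Delta\mathcal H^\Xi(t,a,u)=\mathcal H(t,a,u)-\mathcal H(t,a,\hat u(t,a)).$$

Let $\Omega$ be the set of interior points $(t,a)$ of $D$ that are Lebesgue points of $\Delta\mathcal H^\Xi(\cdot,\cdot,u)$ for all $u\in U_0$, for $\Xi=\Xi^*$, and for $\Xi=\Xi^T$ with every integer $T>t$. If $\Gamma<\infty$, we also require that $(\xi^T(t,a),\zeta^T(t))\to(\hat\xi(t,a),\hat\zeta(t))$ along the integers. The set $\Omega$ has full measure.

A *variation* $\sigma$ consists of

- finitely many quadruples $(\theta_i,t_i,a_i,u_i)$ with $\theta_i>0$, $(t_i,a_i)\in\Omega$ and $u_i\in U_0$;
- a function $w=\theta_0(\bar v-\hat v)$, where $\theta_0\ge0$ and $\bar v$ is admissible and equal to $\hat v$ for large $t$.

Put

$$\Lambda(\sigma,\Xi)=\sum_i\theta_i\,\Delta\mathcal H^\Xi(t_i,a_i,u_i)+\int_0^\infty\mathcal S^\Xi(t)\,w(t)\,dt .$$

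Variations can be multiplied by positive numbers and, since $V$ is convex, added. The function $\Lambda$ is additive and positively homogeneous in each argument. If $\Lambda(\sigma,\Xi)\le0$ for all $\sigma$, then $\Xi$ satisfies (11). This follows by taking single quadruples and using continuity in $u$, and by taking $\bar v-\hat v$ supported on arbitrary bounded measurable sets.

For small $\alpha>0$ the rectangles

$$E_i=[\,t_i+(i-1)\sqrt\alpha,\ t_i+i\sqrt\alpha\,)\times[\,a_i,\ a_i+\theta_i\sqrt\alpha\,]$$

are disjoint and contained in $D$. Let $u_\alpha=u_i$ on $E_i$ and $u_\alpha=\hat u$ elsewhere, and let $v_\alpha=\hat v+\alpha w$. Denote the resulting change of the trajectory by $(\Delta y,\Delta z)$, and put $\Delta J_T=J_T(u_\alpha,v_\alpha)-J_T(\hat u,\hat v)$. Fix an integer $\tau>\max_it_i$ such that $w=0$ after $\tau$.

**Lemma 3.** *For every integer $T\ge\tau$, as $\alpha\to0$,*

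$$\Delta J_T=\alpha\,\Lambda(\sigma,\Xi^T)+o(\alpha),\qquad \langle\xi^*(\tau),\Delta y(\tau)\rangle=\alpha\,\Lambda(\sigma,\Xi^*)+o(\alpha),$$

*and $\|\Delta y(\tau)\|_1=O(\alpha)$.*

We abbreviate $d=\Lambda(\sigma,\Xi^*)$ and $j_T=\Lambda(\sigma,\Xi^T)$. If $\Gamma<\infty$, we put $j=\Lambda(\sigma,\hat\Xi)$ and $c_\pm=\Psi_\pm-\Gamma\ge0$. In that case $j_T\to j$ by Lemma 2.

**Part 2. The remaining payoff.** We prove two implications for every variation:

$$d>0\ \Longrightarrow\ \Psi_+<\infty\ \text{ and }\ j+c_+d\le0; \tag{13}$$

$$d\le0\ \text{ and }\ \Psi_-<\infty\ \Longrightarrow\ j+c_-d\le0. \tag{14}$$

Take $\eta>0$, with $\eta<d$ if $d>0$. After time $\tau$ the pair $(\Delta y,\Delta z)$ solves (5). By Lemmas 1 and 3, for every sufficiently large integer $T$ and all sufficiently small $\alpha$,

$$\alpha(d-\eta)(y^*,z^*)\le(\Delta y,\Delta z)\le\alpha(d+\eta)(y^*,z^*)\qquad\text{for all }t\ge T .$$

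Assumption (A3) then gives, for $t\ge T$,

$$\int_0^\omega[g(t,a,\hat y+\Delta y,\hat z+\Delta z)-g(t,a)]\,da\ \ge\ G(t,\alpha(d-\eta))-2\alpha\eta\,\bar\rho(t).$$

Integrating and using the WOO property, we obtain

$$0\ \ge\ \liminf_{T'\to\infty}\Delta J_{T'}\ \ge\ \alpha j_T+o(\alpha)+\Psi_T(\alpha(d-\eta))-2\alpha\eta\int_0^\infty\bar\rho\,dt .$$

Divide by $\alpha$ and take the upper limit as $\alpha\downarrow0$. By (10),

$$j_T+(d-\eta)(\Psi_\pm-\Gamma_T)\le2\eta\int_0^\infty\bar\rho\,dt, \tag{15}$$

with $\Psi_+$ if $d>0$ and $\Psi_-$ if $d\le0$. For $d>0$ this forces $\Psi_+<\infty$. Thus $\Gamma<\infty$ under the hypothesis of either implication. Letting $T\to\infty$ and then $\eta\to0$ in (15) proves (13) and (14).

**Part 3. Separation.** Suppose first that $d\le0$ for all variations. By (13), this is the case whenever $\Psi_+=\infty$. Then $\Xi^*$ satisfies (11). If also $\Psi_-<\infty$, then by (14) the multiplier (12) with $c=c_-$ satisfies (11). All assertions of the theorem hold in this case.

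Suppose now that $d>0$ for some variation. By (13), $\Gamma\le\Psi_+<\infty$, and

$$c_0:=\inf\{-j(\sigma)/d(\sigma):\ d(\sigma)>0\}$$

is finite and at least $c_+$. We claim that $j+c_0d\le0$ for all variations. For $d>0$ this follows from the definition of $c_0$. Assume that some $\sigma$ has $d\le0$ and $j+c_0d=\varepsilon>0$. By the definition of $c_0$ and homogeneity, there is a variation $\sigma'$ with $d'=1-d$ and $j'+c_0d'>-\varepsilon$. The sum $\sigma+\sigma'$ has $d+d'=1$ and $j+j'+c_0>0$, which contradicts the definition of $c_0$. The claim follows.

If $c_0\le c_-$, take $c=c_0\in[c_+,c_-]$. If $c_-<c_0$, take $c=c_-$. Then $j+cd\le0$ holds for $d>0$ because $c<c_0$, and for $d\le0$ by (14). In both cases $\Lambda(\sigma,\hat\Xi+c\,\Xi^*)\le0$ for all $\sigma$, which proves (b) and (c). □

## 6 Proof of Theorem 2

We use two types of individuals and penalize the imbalance between them. The total population retains a record of the control. The imbalance reads one linear functional of this record at a time, amplifies it, and is then reset to zero.

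**Part 1. The problem.** Take $\omega=1$, $\mathcal Dy=0$, $y_0=0$ and $z=\int_0^1y\,da$. Put

$$p=y_1+y_2,\qquad q=y_1-y_2,\qquad P=z_1+z_2,\qquad Q=z_1-z_2,$$

and fix $\nu=r+1$, $\beta_0=\nu/(1-e^{-\nu})$ and $M=\beta_0+2$. The boundary conditions are

$$p(t,0)=MP(t)+\mathbf 1_{[0,1]}(t)\,v(t),\qquad q(t,0)=\beta(t)Q(t)+\chi(t)P(t),$$

where $\beta(t)\in\{0,\beta_0\}$ and $|\chi(t)|\le1$ are chosen below. In the original variables

$$\Phi=\frac12\begin{pmatrix}M+\chi+\beta&M+\chi-\beta\\ M-\chi-\beta&M-\chi+\beta\end{pmatrix},$$

so (i) and (A2) hold. The integrand

$$g=e^{-rt}\Big(\mathbf 1_{[0,1/2]}(t)\,v-v^2+1-\sqrt{1+Q^2}\Big)$$

satisfies (ii).

Let $b(t)=p(t,0)$. For $t>1$ we have $b(t)=M\int_{t-1}^tb$, hence $b(t-1)=b(t)-b'(t)/M$. Put $L=1+M^{-1}d/ds$. Repeated integration by parts gives

$$\int_0^1\theta(s)b(s)\,ds=\int_0^1(L^N\theta)(s)\,b(N+s)\,ds,\qquad \theta\in C_c^\infty(0,1),\ N\in\mathbf N. \tag{16}$$

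Choose a countable family in $C_c^\infty(0,1)$ that separates the elements of $L_1(0,1)$. Let $\theta_1,\theta_2,\dots$ be a sequence in which each member of the family occurs infinitely often. Put $N_1=1$ and $\beta=\chi=0$ on $[0,1)$. Given the integer $N_i$, define

$$\chi(N_i+s)=\varepsilon_ie^{\nu s}(L^{N_i}\theta_i)(s),\qquad s\in[0,1),$$

with $\varepsilon_i>0$ so small that $|\chi|\le1$. Choose an integer $T_i\ge N_i+2$ with $\varepsilon_ie^{T_i-\nu N_i}\ge i$, and put $N_{i+1}=T_i+1$. Finally, set $\chi=0$ on $[N_i+1,N_{i+1})$, $\beta=\beta_0$ on $[N_i,T_i)$, and $\beta=0$ on $[T_i,N_{i+1})$.

**Part 2. Optimality.** For any control, $q(t,0)=0$ on $[N_i-1,N_i)$, so $q(N_i,\cdot)=0$. The function $\pi(a)=\beta_0(1-e^{-\nu(1-a)})/\nu$ satisfies

$$0\le\pi\le1,\qquad \pi(0)=1,\qquad \pi(1)=0,\qquad \pi'=\nu\pi-\beta_0 .$$

Hence $Y(t)=\int_0^1\pi(a)q(t,a)\,da$ satisfies $Y'=\nu Y+\chi P$ on $[N_i,T_i]$, with $Y(N_i)=0$. Since $P=b/M$ there, (16) yields

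$$Y(T_i)=\frac{\varepsilon_i}{M}\,e^{\nu(T_i-N_i)}\int_0^1\theta_ib\,ds .$$

On the other hand, $|Y(T_i)|\le\int_{T_i-1}^{T_i}|q(t,0)|\,dt=\beta_0\int_{T_i-1}^{T_i}|Q|\,dt$. Therefore

$$\int_{T_i-1}^{T_i}e^{-rt}|Q|\,dt\ \ge\ \frac{i}{M\beta_0}\,\Big|\int_0^1\theta_ib\,ds\Big| .$$

On $[0,1]$ we have $v(t)=b(t)-M\int_0^tb$. So if $v$ does not vanish almost everywhere on $[0,1]$, neither does $b$, and the right-hand side above is unbounded in $i$. Then $J_T(v)\to-\infty$. If $v=0$ on $[0,1]$, the state vanishes and $J_T(v)=-\int_0^Te^{-rt}v^2\,dt$. This proves (iii).

**Part 3. Multipliers.** Along $\hat v=0$ we have $g_y=g_z=0$. In the coordinates $(p,q)$, system (6) becomes

$$\xi(t,a)=\int_t^{t+1-a}\zeta(s)\,ds,\qquad \zeta_q=\beta\,\xi_q(\cdot,0),\qquad \zeta_p=M\xi_p(\cdot,0)+\chi\,\xi_q(\cdot,0).$$

The function $\zeta_q$ vanishes on $[T_i,T_i+1)$ and satisfies $\zeta_q(t)=\beta(t)\int_t^{t+1}\zeta_q$. By Gronwall's inequality, applied backward in time, it vanishes on $[0,T_i]$. This holds for all $i$, so $\zeta_q=0$ and $\xi_q=0$.

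Consequently $x(t):=\xi_p(t,0)$ satisfies $x(t)=M\int_t^{t+1}x$ and is continuous. Since $0$ is an interior point of $V$, condition (11) gives

$$\lambda e^{-rt}\mathbf 1_{[0,1/2]}(t)+x(t)=0\quad\text{for a.e. }t\in[0,1].$$

Continuity at $t=1/2$ forces $\lambda=0$, and so $x=0$ on $[0,1]$. The identity $x(t+1)=x(t)+x'(t)/M$ now gives $x\equiv0$, which proves (iv). □

## 7 Selected applications

### 7.1 Both alternatives occur

Let $n=1$, $\omega=1$, $\mathcal Dy=0$, $z_1=\int_0^1y\,da$ and $V=[0,1]$. In both examples below $k=1$, $y^*=1$, $\xi^*=2(1-a)$, and (A3) holds with $\rho=0$.

*A conservation target.* Let $y_0=10$, $y(t,0)=z_1-v$, $z_2=\int_0^1(1-a)y\,da$, and

$$g=e^{-t}v-(\min\{z_2-4,0\})^2 .$$

Then $z_2(0)=5$ and $\dot z_2=-v$. Every control with $\int_0^\infty v\,dt>1$ has value $-\infty$, so $\hat v=\mathbf 1_{[0,1]}$ is optimal. Along it $g_z=0$, hence $\hat\xi=0$. Here $\mathcal S(t)=\lambda e^{-t}-\xi(t,0)$. Neither $\hat\Xi$ nor $\Xi^*$ satisfies (11), while (12) does so exactly for $c=1/(2e)$.

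*Undiscounted growth.* Let $y(t,0)=z_1+v$ and $g=z_1$. Then $\hat v=1$ is WOO and $\Gamma=\infty$. For any multiplier satisfying (11) we have $\xi(t,0)\ge0$, and hence $\xi\ge0$ by (6). By (7), $\langle\xi(t),y^*(t)\rangle=\langle\xi(0),y^*(0)\rangle-\lambda t$. Therefore $\lambda=0$.

### 7.2 Harvesting with concave utility

In this subsection and the next, the mortality $\mu(a)$, fertility $\beta(a)$ and price $p(a)$ are nonnegative, measurable and bounded. We assume that $\beta$ is bounded away from zero on some interval and that $y_0\ge\delta>0$. Consider

$$\max\int_0^\infty e^{-rt}\,\mathcal U\Big(\int_0^\omega p\,u\,y\,da\Big)dt,\qquad \mathcal Dy=-(\mu+u)y,\qquad y(t,0)=\int_0^\omega\beta y\,da,$$

with $u\in[0,\bar u]$. The utility $\mathcal U$ is concave and nondecreasing on $\mathbf R$, has a locally Lipschitz derivative, and satisfies $\mathcal U(0)=0$. Assumptions (A1)–(A3) hold for every control.

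Let $\hat z_2$ be the optimal catch, that is, the argument of $\mathcal U$. Since $y^*\le\hat y/\delta$, concavity gives

$$G(t,-\delta/2)\ \ge\ e^{-rt}\big[\mathcal U(\hat z_2/2)-\mathcal U(\hat z_2)\big]\ \ge\ -\tfrac12e^{-rt}\mathcal U(\hat z_2).$$

By Corollary 1, every WOO control with a finite value satisfies (11) with the explicit multiplier $\hat\Xi$. No relation between $r$ and the growth rate of the population is required.

### 7.3 Harvesting at the critical discount rate

Consider the model of [1] studied in [16, Section 6.2]:

$$\max\int_0^\infty e^{-rt}v(t)\int_0^\omega p\,y\,da\,dt,\qquad \mathcal Dy=-(\mu+v(t))y,\qquad y(t,0)=\int_0^\omega\beta y\,da,$$

with $v\in[0,\bar v]$ and $\bar v>0$. Put $K(a)=\beta(a)\exp(-ra-\int_0^a\mu)$ and $\Theta(r)=\int_0^\omega K\,da$. Lemma 6 of [16] gives the maximum principle for $\Theta(r)<1$ and nonexistence of a WOO control for $\Theta(r)>1$. It leaves out the remaining case.

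**Proposition 1.** *If $\Theta(r)=1$, the problem has an optimal control, its value is finite, and every optimal control satisfies (11) with $\hat\Xi$.*

*Proof.* Let $y^0$ be the unharvested population, and let $W(t)=e^{-rt}\int_0^\omega p\,y^0\,da$. Then $y=y^0\exp(-\int_0^tv)$, and the objective equals

$$J(v)=\int_0^\infty W(t)\,v(t)\,e^{-\int_0^tv}\,dt .$$

For $t\ge2\omega$ we have $W(t)=\int_0^\omega K(a)W(t-a)\,da$. By the renewal theorem, $W$ has a finite limit $W_\infty\ge0$, so $J$ is bounded. Since $y^*\le\hat y/\delta$, we have $\Gamma<\infty$ and $\Psi(s)=s\Gamma$. Corollary 1 gives the last assertion.

For existence, put $w=W-W_\infty$ and $I(v)=\int_0^\infty w\,v\,e^{-\int_0^tv}\,dt$. Then $J(v)\le W_\infty+I(v)$, with equality if $\int_0^\infty v=\infty$. Since $w\to0$, the functional $I$ is weak* continuous on the compact set of controls and has a maximizer $\tilde v$. It suffices to find a maximizer with infinite integral.

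Suppose that $\varepsilon(T):=\int_T^\infty\tilde v\,dt$ is finite, and let $M(T)=\sup_{t\ge T}w^+(t)$. The first-order condition for $I$ shows that $\tilde v(t)=\bar v$ almost everywhere on the set where

$$w(t)>\int_t^\infty w(s)\,\tilde v(s)\,e^{-\int_t^s\tilde v}\,ds .$$

For $t\ge T$ the right-hand side is at most $\varepsilon(T)M(T)$. Hence the set $\{t\ge T:\ w(t)>\varepsilon(T)M(T)\}$ has measure at most $\varepsilon(T)/\bar v$. The renewal equation for $w$ gives

$$M(T+\omega)\le\varepsilon(T)\,\big(1+\|K\|_\infty/\bar v\big)\,M(T),\qquad T\ge\omega .$$

Since $\varepsilon(T)\to0$, the function $M$ decays faster than every exponential.

Let $\bar K(a)=\int_a^\omega K$. The integral $\int_0^\omega\bar K(a)w(t-a)\,da$ has zero derivative for $t\ge2\omega$ and tends to zero, so it vanishes there. Consequently

$$\int_0^\omega\bar K(a)\,|w(t-a)|\,da\le2\omega M(t-\omega).$$

As $\bar K\ge1/2$ near $a=0$, the Laplace transform of $w$ is an entire function.

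We finish with the classical argument for small solutions (cf. [10]). The function $w-K*w$ has compact support. Thus the transform of $w$ is an entire quotient of two entire functions of exponential type, and by Lindelöf's theorem it is itself of exponential type. By the Paley–Wiener theorem, $w$ vanishes after some finite time. Replacing $\tilde v$ by $\bar v$ after that time leaves $I$ unchanged and makes the integral of the control infinite. □

## Appendix

**Proof of Lemma 1.** By (A2), $X\ge0$ and system (5) preserves nonnegativity. Let $(y,z)$ solve (5) from time $\tau$, and put $b(t)=y(t,0)$. Gronwall's inequality gives $|b|\le C_\tau\|y(\tau)\|_1$ on $[\tau,\tau+\omega]$. For $t\ge\tau+\omega$,

$$y(t,a)=X(t,a)\,b(t-a),\qquad b(t)=\int_0^\omega k(t,a)\,b(t-a)\,da. \tag{17}$$

Extend $b^*=y^*(\cdot,0)$ by $\mathbf 1$ to $[-\omega,0)$. Then (17) holds for $y^*$ at all $t\ge0$, so $b^*(t)\ge A\int_{a_1}^{a_2}b^*(t-a)\,da$. No row of $A$ vanishes. By induction over intervals of length $a_1$, the components of $b^*$ are bounded away from zero on bounded intervals.

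*A Harnack inequality.* Let $b\ge0$ on $[\theta-\omega,\infty)$ satisfy the renewal equation in (17) for $t\ge\theta\ge0$, and put $N(b)=\int_\theta^{\theta+\omega}|b|\,dt$. We show that there are constants $L\ge\omega$ and $C\ge1$, independent of $\theta$ and $b$, such that

$$C^{-1}N(b)\,\mathbf 1\le b(t)\le C\,N(b)\,\mathbf 1\qquad\text{on }[\theta+L,\ \theta+L+\omega]. \tag{18}$$

For any $L\ge\omega$, the upper bound follows from the boundedness of $k$ and Gronwall's inequality.

For the lower bound, let $\chi_l$ be the $l$-fold convolution power of the indicator function of $[a_1,a_2]$. For $l\ge2$ it is continuous, and it is positive on $(la_1,la_2)$. Iterating the renewal equation gives

$$b(t)\ge A^l\int_\theta^{\theta+\omega}\chi_l(t-s)\,b(s)\,ds,\qquad t\ge\theta .$$

Choose $l_0\ge2$ and $L$ such that $[L-\omega,L+\omega]\subset(la_1,la_2)$ for $l=l_0,\dots,l_0+n-1$. Since $A$ is irreducible, the sum of the corresponding powers $A^l$ has positive entries. Adding these $n$ inequalities proves (18).

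*Decay of the oscillation.* Now let $b$ have arbitrary sign. Suppose that $s_1b^*\le b\le s_2b^*$ on $[\theta-\omega,\theta]$, where $\theta\ge\tau+\omega$. These inequalities persist for all later times. One of the nonnegative solutions $b-s_1b^*$ and $s_2b^*-b$ has $N\ge(s_2-s_1)N(b^*)/2$. By (18), it is at least $(s_2-s_1)b^*/(2C^2)$ on $[\theta+L,\theta+L+\omega]$. Thus the interval $[s_1,s_2]$ can be shortened by the factor $1-1/(2C^2)$ after each time step $L+\omega$.

Start from $\theta=\tau+\omega$ with $s_2=-s_1=C_\tau\|y(\tau)\|_1$, enlarging $C_\tau$ if necessary. The nested intervals shrink exponentially to a number $s=\ell_\tau(y(\tau))$. By (17) and the nonnegativity of $X$ and $H$, estimate (8) holds with this $s$.

*The multiplier.* The number $s$ is the limit of the componentwise ratios of $b$ and $b^*$. Hence $\ell_\tau$ is linear, nonnegative and bounded in the norm $\|\cdot\|_1$. Moreover, $\ell_\tau(y^*(\tau))=1$, and $\ell_t(y(t))$ is constant along solutions of (5).

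Represent $\ell_T$ by a bounded function and take it as terminal data for (6) with $\lambda=0$. By (7), the solution at any time $\tau\le T$ represents $\ell_\tau$. The solutions for different $T$ therefore agree and define $\Xi^*$.

If $(0,\xi,\zeta)$ is another multiplier with the stated properties, then (7) and (8) give

$$|\langle\xi(\tau),y(\tau)\rangle-s|=|\langle\xi(T),y(T)-sy^*(T)\rangle|\le\eta ,$$

and $\eta\to0$ as $T\to\infty$. Hence $\xi=\xi^*$. □

**Proof of Lemma 2.** Let $\tilde\gamma(t)$ be defined like $\gamma(t)$, with the components of $g_y$ and $g_z$ replaced by their absolute values. By (A3), $\tilde\gamma\le\gamma+2\bar\rho$, so $\tilde\gamma$ is integrable. For a solution $(y,z)$ of (5) on $[\tau,\infty)$ and $T'>T\ge\tau+\omega$, relations (7) and (8) give

$$|\langle\xi^{T'}(\tau)-\xi^T(\tau),\,y(\tau)\rangle|\le\int_T^{T'}\!\!\int_0^\omega|g_yy+g_zz|\,da\,dt\le C'_\tau\,\|y(\tau)\|_1\int_T^\infty\tilde\gamma\,dt .$$

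Thus $\xi^T(\tau)$ converges in $L_\infty(0,\omega)$. Continuous dependence on the terminal data gives convergence on $[0,\tau]$ to a solution of (6). Passing to the limit in (7) yields (9). □

**Proof of Lemma 3.** All estimates are on $[0,T]$. Let $E=\bigcup_iE_i$. The pair $(\Delta y,\Delta z)$ solves a linear system of the form (2)–(4) with zero initial data and with coefficients bounded uniformly in $\alpha$. Its free terms are $O(\mathbf 1_E+\alpha)$ in (2) and (4), and $O(\alpha)$ in (3). The set $E$ has area $O(\alpha)$ and meets each characteristic and each line $t=\text{const}$ in a set of length $O(\sqrt\alpha)$. Gronwall's inequality and integration along the characteristics give (cf. [8])

$$\sup_t\|\Delta y(t)\|_1+\int_0^T|\Delta z|\,dt=O(\alpha),\qquad \|\Delta y\|_\infty+\|\Delta z\|_\infty=O(\sqrt\alpha). \tag{19}$$

Let $\delta F$, $\delta H$, $\delta\Phi$ and $\delta g$ be the changes of $Fy+f$, $Hy+h$, $\Phi z+\varphi$ and $g$ when $(\hat u,\hat v)$ is replaced by $(u_\alpha,v_\alpha)$, with the state held at its perturbed value. For any multiplier on $[0,T]$, integration by parts and (6) give

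$$\lambda\,\Delta J_T+\langle\xi(T),\Delta y(T)\rangle=\int_0^T\xi(t,0)\,\delta\Phi\,dt+\int_0^T\!\!\int_0^\omega(\lambda\,\delta g+\xi\,\delta F+\zeta\,\delta H+\lambda R)\,da\,dt, \tag{20}$$

where

$$R=g(t,a,\hat y+\Delta y,\hat z+\Delta z)-g(t,a)-g_y\Delta y-g_z\Delta z=O(|\Delta y|^2+|\Delta z|^2).$$

By (A1) and (19), the terms in (20) behave as follows:

- The integral of $R$ is $O(\alpha^{3/2})$.
- On $E_i$, the sum $\lambda\,\delta g+\xi\,\delta F+\zeta\,\delta H$ equals $\Delta\mathcal H^\Xi(t,a,u_i)+O(\sqrt\alpha)$.
- Outside $E$, this sum equals $\alpha\mathcal H_vw+O(\alpha^{3/2})$.
- The boundary term is $\delta\Phi=\alpha(\Phi_v\hat z+\varphi_v)w+O(\alpha^{3/2})$.

The rectangle $E_i$ has area $\theta_i\alpha$ and lies within distance $O(\sqrt\alpha)$ of the Lebesgue point $(t_i,a_i)$. For $\Xi=\Xi^T$ and $\Xi=\Xi^*$, the right-hand side of (20) is therefore $\alpha\Lambda(\sigma,\Xi)+o(\alpha)$. The first choice gives the expansion of $\Delta J_T$. The second, with $T=\tau$, gives that of $\langle\xi^*(\tau),\Delta y(\tau)\rangle$. □
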